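# SHARP TRADE-OFFS BETWEEN MAXIMAL-RATIO AND LEAST-SQUARES SCALINGS OF MATRICES

Claude

*Autonomous unpublished manuscript*

Rothblum and Schneider characterized the least value $\alpha$ of the maximal ratio of non-zero elements over the scalings $DAD^{-1}$ of a non-negative $n\times n$ matrix $A$. We determine how far a scaling that comes close to $\alpha$ can also be good in the least-squares measure, the Euclidean distance of the logarithms of its non-zero elements from a constant. If the ratio must be at most $\alpha^K$, where $K\ge1$, then the factor unavoidably lost in that measure is, for the worst $A$, of order $\max\{1,n/K^{9/8}\}$. For two-sided scalings of rectangular matrices with $n$ rows and columns in all, it is of order $\max\{1,n/K^{3/2}\}$. When the ratio is measured by its logarithm, the best compromise therefore loses worst-case factors of order $n^{8/17}$ and $n^{2/5}$, respectively. The difference comes from the pairs of cycles in the characterization of $\alpha$. We also obtain the sharp orders for every fixed $l_p$ measure, for a prescribed number of non-zero elements, and for all symmetric norms at once.

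*Key words*: Optimal Scaling, Least Squares, Pairs of Cycles, Lower Bounds, Simultaneous Approximation.

## 1. Introduction

Consider a non-negative square matrix $A\ne0$ and its scalings $X=DAD^{-1}$, where $D$ is diagonal with positive diagonal. Write $\rho(X)$ for the largest ratio of two non-zero elements of $X$, and $\alpha$ for the minimum of $\rho(X)$ over all scalings. For $1\le p<\infty$, another measure of the spread of $X$ is

$$\delta_p(X)=\min_{c\in R}\Big(\sum_{X_{ij}>0}|\log X_{ij}-c|^p\Big)^{1/p}. \tag{1.1}$$

The free constant $c$ makes $\delta_p$, like $\rho$, insensitive to scalar multiples. Let $\delta_p^*$ be the minimum of $\delta_p(X)$ over all scalings. If $\alpha=1$, one scaling is optimal for all these measures, so we assume that $\alpha>1$. The same definitions apply to the scalings $D_1BD_2^{-1}$ of a rectangular matrix $B$. In that setting $\rho$ is the criterion of Fulkerson and Wolfe [9] and $\delta_2$ is that of Curtis and Reid [4].

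Rothblum and Schneider [16] expressed $\alpha$ through the extreme points of a polytope of circulations. For rectangular scaling each extreme point comes from one cycle, while for square scaling it may come from two. They noted that Tomlin's experiments [18] favored the Curtis–Reid criterion, and they hoped for a better theoretical understanding of scaling criteria. Since optimal scalings are often far from unique, one may try to improve on their solution by choosing an optimal, or nearly optimal, scaling that also does well by the rival criterion. We find the exact order of the limit to such an improvement.

For $K\ge1$ call $X$ *$K$-optimal* if $\rho(X)\le\alpha^K$, and put

$$\pi_p(A,K)=\inf\{\delta_p(X)/\delta_p^*\mid X\text{ is a $K$-optimal scaling of }A\}.$$

Let $\Pi_p(n,m,K)$ be the supremum of $\pi_p(A,K)$ over matrices of order at most $n$ with at most $m$ non-zero elements. Our main result is that, for $4\le n\le m\le n^2$,

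$$\Pi_p(n,m,K)^p\asymp\max\Big\{1,\ \min\Big\{\frac m{K^p},\frac{n^2}{K^\gamma}\Big\}\Big\},\qquad \gamma=\frac{(p+1)^2}{p+2}. \tag{1.2}$$

Here and below, $\asymp$, $\lesssim$ and $\gtrsim$ hide positive factors that depend only on $p$. For rectangular scaling, with $n$ the total number of rows and columns, (1.2) holds with $p+1$ in place of $\gamma$.

The following worst-case orders are among our results. A loss in the ratio criterion means the factor $\log\rho(X)/\log\alpha$.

| | square scaling | rectangular scaling |
|---|---|---|
| loss of a least-squares scaling in the ratio criterion | $n^{8/9}$ | $n^{2/3}$ |
| best compromise between ratio and least squares | $n^{8/17}$ | $n^{2/5}$ |
| best compromise among all symmetric norms | $n^{6/7}$ | $n^{2/3}$ |

Algorithms for $\alpha$ were given by v. Golitschek and Schneider [10] and by Orlin and Rothblum [15]. The closest earlier estimates that we know concern electrical flows. For a rectangular pattern, the worst loss of the least-squares scaling in the ratio criterion is the $l_\infty$ operator norm of the orthogonal projection onto the circulation space. This is also the competitive ratio of electrical routing (Lawler and Narayanan [14], Kelner and Maymounkov [13]; see also [17]). It is at most $\sqrt m$, and this order is attained by one edge in parallel with $k$ paths of length $k$; see Florescu et al. [8], who give sharp bounds for expanders. Goranci et al. [11] show that suitable resistances reduce the competitive ratio to $O(\log n)$.

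Those estimates concern particular linear methods, whereas the lower bound in (1.2) applies to every scaling. The parallel-path example is the model for our term $m/K^p$. The upper right entry of the table is a statement about electrical routing, and we claim no priority for it. To our knowledge the trade-offs $n^2/K^\gamma$ and $n^2/K^{p+1}$, and the other five entries, are new.

Our upper bound is a discrete form of Lipschitz truncation (cf. Acerbi and Fusco [1]). It counts arcs between thin layers, as Karzanov [12] and Even and Tarjan [6] did for unit-capacity flows. For square scaling the layers must sometimes be placed on a circle instead of a line. Approximating all norms with one solution is a familiar aim in scheduling (e.g., Azar et al. [2]).

Section 2 puts the problem in additive form. Section 3 constructs the examples from an extreme point with two cycles, and Section 4 shows that no matrix is worse. Symmetric norms are treated in Section 5 and rectangular matrices in Section 6. A standard interpolation argument, needed in Section 5, is proved in the Appendix.

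## 2. Conversion of the criteria into norms on an affine space

Let $G$ be the directed graph of $A$, with arc set $E=\{(i,j)\mid A_{ij}>0\}$. Let $\Gamma$ be its vertex–arc incidence matrix, so that $(\Gamma^{\mathrm T}d)_q=d_i-d_j$ for $q=(i,j)$. A *circulation* is a vector $x\in R^E$ with $\Gamma x=0$. We identify a cycle with the circulation that is $1$ on its forward arcs, $-1$ on its backward arcs and $0$ elsewhere. Let $e$ be the vector of ones, let $w_q=\log A_{ij}$ for $q=(i,j)$, and put

$$S=\{\Gamma^{\mathrm T}d-ce\mid d\text{ a real vector},\ c\in R\}.$$

We call the elements of $w+S$ the *residuals* of $A$.

If $d_i=\log D_{ii}$, the logarithms of the non-zero elements of $X=DAD^{-1}$ form the vector $w+\Gamma^{\mathrm T}d$. Hence

$$\delta_p(X)=\min_c\|w+\Gamma^{\mathrm T}d-ce\|_p,\qquad \delta_p^*=\min_{r\in w+S}\|r\|_p .$$

We use these formulas for $p=\infty$ too. Then $\log\rho(X)=2\delta_\infty(X)$ and $\log\alpha=2\delta^*_\infty$, so $X$ is $K$-optimal exactly when $\delta_\infty(X)\le K\delta^*_\infty$.

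From now on $p$ is finite, and we write $\kappa=K^{1/(p+2)}$. Note that

$$K^\gamma=\kappa^{(p+1)^2}=\kappa K^p=(K/\kappa)^{p+1}. \tag{2.1}$$

**Lemma 1.** *Let $A$ have at most $m$ non-zero elements, and let $K\ge1$.*

(a) *If a residual $r$ has $\|r\|_\infty\le K\delta_\infty^*$, then $\pi_p(A,K)\le\|r\|_p/\delta_p^*$.*

(b) *If $X$ is $K$-optimal, then some residual $r$ has $\|r\|_p=\delta_p(X)$ and $\|r\|_\infty\le2K\delta^*_\infty$.*

(c) *$1\le\pi_p(A,K)^p\le\max\{1,m/K^p\}$.*

**Proof.** For (a), use the scaling that gives rise to $r$. For (b), the minimizing $c$ in (1.1) lies between the least and the greatest of the numbers $\log X_{ij}$, and these differ by at most $2K\delta^*_\infty$.

For (c), let $r$ and $s$ be residuals of least $l_p$ and $l_\infty$ norm, respectively. If $\|r\|_\infty\le K\delta^*_\infty$, then $\pi_p(A,K)=1$. Otherwise $\delta_p^*\ge K\delta^*_\infty$, while $\|s\|_p^p\le m(\delta_\infty^*)^p$, and we apply (a) to $s$. ∎

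## 3. A lower bound from a pair of cycles

In this section we construct matrices for which the criteria conflict. We start by describing how a small graph is enlarged.

Let $G_0$ be a directed graph without loops or parallel arcs. Let $\Gamma_0$ be its incidence matrix, and let $w^0$ be a real vector on its arcs. Replace each vertex $u$ by a non-empty *class* $V_u$. Replace each arc $t=(u,v)$ by a non-empty *link* $E_t\subseteq V_u\times V_v$, in which all vertices of $V_u$ have the same degree and all vertices of $V_v$ have the same degree. Let $A_{ij}=\exp w^0_t$ for $(i,j)\in E_t$, and let the remaining elements be zero. We call $A$ a *thickening* of $(G_0,w^0)$. For $r\in R^E$, let $\bar r_t$ be the mean of $r$ over $E_t$.

**Lemma 2.** *Let $A$ be a thickening of $(G_0,w^0)$. Every vector $w^0+\Gamma_0^{\mathrm T}d-ce$, repeated along the links, is a residual of $A$. If $x$ is a circulation of $G_0$ with $e^{\mathrm T}x=0$, then $x^{\mathrm T}\bar r=x^{\mathrm T}w^0$ for every residual $r$ of $A$.*

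**Proof.** For the first assertion, repeat $d$ along the classes. For the second, let $r=w+\Gamma^{\mathrm T}d-ce$ and let $\bar d_u$ be the mean of $d$ over $V_u$. The degree conditions give $\bar r=w^0+\Gamma_0^{\mathrm T}\bar d-ce$, and $x$ annihilates the last two terms. ∎

Now let $1\le\ell\le L$ be integers. Let $G_0$ consist of the following three parts.

1. Two directed paths from $u$ to $v$, of lengths $\ell$ and $\ell+1$, that share only their ends. They form a cycle $z^1$, which we take to be positive on the shorter path. Thus $e^{\mathrm T}z^1=-1$.
2. A directed cycle $z^2$, disjoint from $z^1$, namely $a\to y_0\to\dots\to y_L\to a'\to a$. Thus $e^{\mathrm T}z^2=L+3$.
3. One more vertex $a''$ and the arcs $(a,u)$, $(v,a'')$ and $(a'',a)$. With the shorter path they form a directed cycle $z^3$ of length $\ell+3$.

The third part serves only to make the matrix irreducible. Put

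$$x=(L+3)z^1+z^2,\qquad M=\|x\|_1=(L+3)(2\ell+2),\qquad W=\ell+(\ell+3)(2\ell+1).$$

Then $e^{\mathrm T}x=0$ and $W\le M$. The vector $2x/M$ is an extreme point of the two-cycle kind described in [16, Theorem 5]. Let $w^0$ equal $M$ on $(a',a)$, $W$ on $(a'',a)$ and $0$ elsewhere.

We thicken this graph using integers $1\le\Delta_1\le b_1$ and $1\le\Delta_2\le b_2$. The vertices of $z^1$ get classes of size $b_1$, joined by $\Delta_1$-regular links. The vertices $y_0,\dots,y_L$ get classes of size $b_2$, joined by $\Delta_2$-regular links. (Between two classes of size $b$, join vertex $i$ to vertices $i+1,\dots,i+\Delta$ modulo $b$.) The classes of $a,a',a''$ are singletons, and the links that meet them are complete. The two families of regular links contain

$$m_1=(2\ell+1)b_1\Delta_1\quad\text{and}\quad m_2=Lb_2\Delta_2$$

arcs. All but two of the non-zero elements of the resulting matrix $A$ equal $1$. Every vertex of its graph has directed paths to and from $a$, so $A$ is irreducible.

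**Lemma 3.** *This matrix has $\delta_\infty^*=1$ and $\delta_p^*\le2M$. If $1\le K\le M/12$, then*

$$\pi_p(A,K)^p\ge\frac{\min\{m_1,\ell^pm_2\}}{(8M)^p}.$$

**Proof.** First, $\delta_p^*\le\|w\|_p\le M+W\le2M$. By Lemma 2, every residual $r$ satisfies

$$x^{\mathrm T}\bar r=M. \tag{3.1}$$

As $\|x\|_1=M$, this gives $\delta_\infty^*\ge1$.

Let $s=z^1+z^2$ and $c=2\ell+1$. The inner products of $s-w^0+ce$ with $z^1,z^2,z^3$ are

$$(2\ell+1)-c,\qquad (L+3)-M+c(L+3),\qquad \ell-W+c(\ell+3),$$

and all three vanish. The graph $G_0$ is connected and has two more arcs than vertices, so these three independent cycles span its circulations. Hence $s=w^0+\Gamma_0^{\mathrm T}d-ce$ for some $d$. Since $\|s\|_\infty=1$, Lemma 2 gives $\delta_\infty^*=1$.

Next let $r$ be a residual with $\|r\|_\infty\le2K$. The arcs $(a,y_0)$, $(y_L,a')$ and $(a',a)$ contribute at most $6K\le M/2$ to (3.1). So either the arcs of $z^1$, or the $L$ remaining arcs of $z^2$, contribute at least $M/4$.

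In the first case the sum of $|\bar r_t|$ over $z^1$ is at least $(2\ell+2)/4$. The links of $z^1$ have equal size, so the mean of $|r_q|$ over their $m_1$ arcs is at least $1/4$. In the second case the mean of $|r_q|$ over the corresponding $m_2$ arcs is at least $M/(4L)\ge\ell/2$. By convexity, in either case

$$\|r\|_p^p\ge4^{-p}\min\{m_1,\ell^pm_2\}.$$

Lemma 1(b) completes the proof. ∎

The two cycles act in succession. A deviation of $1$ along $z^1$ moves the constant $c$ by $2\ell+1$, and $z^2$ accumulates this displacement $L+3$ times. Thus $M$ is of the order of the product of their lengths. Both cycles can be much shorter than $M$, which leaves room for large classes.

**Theorem 1.** *Let $1\le p<\infty$, $K\ge1$ and $4\le n\le m\le n^2$. There is an irreducible matrix $A$ of order at most $n$, with $\alpha>1$ and at most $m$ non-zero elements, all but at most two of them equal to $1$, such that*

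$$\pi_p(A,K)^p\gtrsim\min\{m/K^p,\ n^2/K^\gamma\}.$$

**Proof.** If $n<32K^{\gamma/2}$, the right-hand side is at most $1024$, and $\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$ will do. Otherwise take $\ell=\lceil\kappa\rceil$ and $L=\lceil6\kappa^{p+1}\rceil$. Then

$$2\ell+1\le5\kappa\le L,\qquad 12K\le M\le60K,\qquad L+1\le8\kappa^{p+1}\le8K^{\gamma/2}\le n/4 .$$

Therefore

$$b_1=\Big\lfloor\frac n{4(2\ell+1)}\Big\rfloor,\qquad b_2=\Big\lfloor\frac n{4(L+1)}\Big\rfloor,\qquad\Delta_i=\min\{b_i,\lfloor m/n\rfloor\}$$

are positive integers. The matrix constructed above has order at most $n/2+3\le n$. Each of $m_1,m_2$ is at most $m/4$, and the number of other arcs is $2b_1+2b_2+2\le n/2$. So there are at most $m$ non-zero elements. Finally,

$$m_1\gtrsim\min\{m,n^2/\kappa\},\qquad \ell^pm_2\gtrsim\kappa^p\min\{m,n^2/\kappa^{p+1}\}\ge\min\{m,n^2/\kappa\}.$$

The conclusion follows from Lemma 3 and (2.1). ∎

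## 4. A matching upper bound

We now show how to remove the large coordinates of a residual at a small cost in $l_p$ norm. In this section $G$ is the graph of any matrix of order at most $n$; loops are allowed.

Two residuals differ by a vector $\Gamma^{\mathrm T}d-ce$. We shall replace each $d_i$ by $F(d_i)$, where $F$ is constant wherever many of the $d_i$ lie close together. When $c\ne0$, we take the derivative of $F$ to have period $c$, so that the correction remains in $S$.

**Lemma 4.** *Let $r,s\in R^E$ satisfy $r-s=\Gamma^{\mathrm T}d-ce$ and $\|s\|_\infty\le\sigma$, where $\sigma>0$. Let $k>0$, and suppose that $c=0$ or $c\ge\max\{3k,5\sigma\}$. For every $J\subseteq E$ there are $r'\in r+S$ and $\lambda\ge0$ such that*

$$|r'_q|\le\max\{|r_q|,3\sigma\}\quad\text{for all }q\in E, \tag{4.1}$$

$$|r'_q|\le k+\sigma\quad\text{for all }q\in J, \tag{4.2}$$

$$\sum_{q:\,|r_q|\le3\sigma}|r'_q-r_q|\le(8\sigma n/k)^2\lambda, \tag{4.3}$$

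$$\lambda\le\sum_{q\in J}|r_q-s_q|,\qquad\text{and}\quad\lambda\le c\ \text{ if }c>0. \tag{4.4}$$

**Proof.** Let $T=R/cZ$, with its usual distance and measure. This is a circle of length $c$ if $c>0$ and the real line if $c=0$. We regard functions on $T$ also as functions on $R$.

For $t\in T$, let $\nu(t)$ be the number of vertices $i$ for which $d_i$ is within distance $4\sigma$ of $t$ in $T$. Then $\int_T\nu\le8\sigma n$. Hence the set

$$\Theta=\{t\in T\mid\nu(t)>8\sigma n/k\}$$

has measure $|\Theta|\le k$.

For $q=(i,j)$, let $I_q$ be the real interval running from $d_j$ to $d_i-c$. Its signed length is $r_q-s_q$. We claim that there is a step function $f:T\to[0,3/2]$, vanishing on $\Theta$, such that $\lambda=\int_Tf$ satisfies (4.4) and

$$\Big|\int_{I_q}(1-f)\Big|\le k\quad\text{for all }q\in J. \tag{4.5}$$

Suppose first that each $I_q$ with $q\in J$ maps injectively into $T$. Let $U$ be the union of their images, and let $f$ be the indicator of $U\setminus\Theta$. Then $\lambda\le|U|$ gives (4.4), and $|\Theta|\le k$ gives (4.5).

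Otherwise $c>0$, and some $I_q$ with $q\in J$ has length at least $c$. Let $f$ be $0$ on $\Theta$ and $c/(c-|\Theta|)$ elsewhere. Since $c\ge3k$, we have $f\le3/2$. Here $\lambda=c$, so (4.4) holds. The function $1-f$ has integral zero over a period, and its positive and negative parts each have integral $|\Theta|$ over a period. Discarding whole periods from $I_q$ gives (4.5). This proves the claim.

Put $F(t)=\int_0^tf$. Then $F(t-c)=F(t)-F(c)$, both when $c>0$ and when $c=0$. For $q=(i,j)$ define

$$v_q=\int_{d_j}^{d_i-c}f=F(d_i)-F(d_j)-F(c).$$

Thus $v\in S$. Let $r'=r-v$. Since $r'_q-s_q$ is the signed integral of $1-f$ over $I_q$, (4.5) implies (4.2).

Next, $v_q=\theta_q(r_q-s_q)$ for some $\theta_q\in[0,3/2]$. Hence

$$|r'_q|\le|1-\theta_q|\,|r_q|+\theta_q\sigma\le\max\{|r_q|,\ \tfrac12|r_q|+\tfrac32\sigma\},$$

because the middle expression is convex in $\theta_q$. This gives (4.1).

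Finally, suppose $|r_q|\le3\sigma$. Then $I_q$ has length at most $4\sigma$ and maps injectively into $T$. If its image contains $t$, then both $d_i$ and $d_j$ are within distance $4\sigma$ of $t$ in $T$. So each $t$ lies in the images of at most $\nu(t)^2$ of these intervals. As $f$ vanishes on $\Theta$,

$$\sum_{q:\,|r_q|\le3\sigma}|v_q|\le\int_Tf\nu^2\le(8\sigma n/k)^2\lambda .$$

This is (4.3). ∎

We can now either absorb $c$ into $s$ and work on the line, or keep $c$ and work on the circle. The first choice is good for small $c$ and the second for large $c$. They balance when $c$ is of order $\kappa$, as it was in the example of Section 3.

**Lemma 5.** *There is a constant $C$, depending only on $p$, with the following property. Let $K\ge120$, and let $r,s\in R^E$ satisfy $r-s\in S$ and $\|s\|_\infty\le1$. Put $H=\sum_{q:\,|r_q|>K}|r_q|^p$. Then some $r'\in r+S$ satisfies*

$$\|r'\|_\infty\le K,\qquad\|r'\|_p^p\le\|r\|_p^p+\Big(\frac{Cn^2}{K^\gamma}-\frac12\Big)H. \tag{4.6}$$

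**Proof.** Let $J=\{q\mid|r_q|>K\}$. If $J$ is empty, take $r'=r$. Otherwise $H\ge K^p$. Write $r-s=\Gamma^{\mathrm T}d-ce$. After changing the signs of $r$ and $s$ if necessary, we may assume that $c\ge0$. We apply Lemma 4 in one of two ways.

- If $c\le5\kappa$, replace $s$ by $s-ce$ and $c$ by $0$. Take $\sigma=6\kappa$ and $k=K/4$.
- If $c>5\kappa$, keep $s$ and $c$. Take $\sigma=1$ and $k=\min\{K/4,c/3\}$.

In both cases $k\le K/4$ and $\sigma\le6\kappa\le6K^{1/3}\le K/4$. By (4.1) and (4.2), $\|r'\|_\infty\le K$.

For $q\in J$ we have $|r'_q|\le K/2\le|r_q|/2$. So the contribution of $J$ to the $p$th power of the norm falls by at least $H/2$. By (4.1), a coordinate can grow in absolute value only if $|r_q|\le3\sigma$, and then $|r'_q|\le3\sigma$ as well. The mean value theorem and (4.3) now give

$$\|r'\|_p^p\le\|r\|_p^p-\tfrac12H+64p\,3^{p-1}n^2\,\frac{\sigma^{p+1}\lambda}{k^2}. \tag{4.7}$$

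Also, by (4.4),

$$\lambda\le\sum_{q\in J}(|r_q|+\sigma)\le2H/K^{p-1}. \tag{4.8}$$

If $k=K/4$, then (4.8) and (2.1) yield

$$\frac{\sigma^{p+1}\lambda}{k^2}\le\frac{32(6\kappa)^{p+1}H}{K^{p+1}}=\frac{32\cdot6^{p+1}H}{K^\gamma}.$$

Otherwise $\sigma=1$, $k=c/3$, $\lambda\le c$ and $c>5\kappa$. Then

$$\frac{\sigma^{p+1}\lambda}{k^2}\le\frac9c\le\frac2\kappa\le\frac{2H}{\kappa K^p}=\frac{2H}{K^\gamma}.$$

Substitution in (4.7) proves (4.6). ∎

Together with the examples, this determines the trade-off.

**Theorem 2.** *For $1\le p<\infty$, $K\ge1$ and $4\le n\le m\le n^2$,*

$$\Pi_p(n,m,K)^p\asymp\max\{1,\ \min\{m/K^p,\ n^2/K^\gamma\}\}.$$

**Proof.** The lower bound follows from Theorem 1 and $\pi_p\ge1$. By Lemma 1(c), it remains to show that $\pi_p(A,K)^p\lesssim\max\{1,n^2/K^\gamma\}$.

If $K<120$, this also follows from Lemma 1(c), because $m/K^p\le120n^2/K^\gamma$. Let $K\ge120$. Multiplying $w$ by a positive number does not change $\pi_p$, so we may assume $\delta^*_\infty=1$. Apply Lemma 5 to residuals $r$ and $s$ of least $l_p$ and $l_\infty$ norm. Since $H\le\|r\|_p^p$, Lemma 1(a) gives $\pi_p(A,K)^p\le1+Cn^2/K^\gamma$. ∎

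**Theorem 3.** *Let $1\le p<\infty$. The following hold for matrices of order at most $n$ with $\alpha>1$, the examples existing for all sufficiently large $n$.*

(a) *Every scaling $X$ that minimizes $\delta_p$ satisfies $\log\rho(X)\lesssim n^{2/\gamma}\log\alpha$. For some irreducible matrix, every scaling with $\delta_p(X)\le2\delta_p^*$ satisfies $\log\rho(X)\gtrsim n^{2/\gamma}\log\alpha$.*

(b) *Every matrix has a scaling $X$ with*

$$\max\Big\{\frac{\log\rho(X)}{\log\alpha},\ \frac{\delta_p(X)}{\delta_p^*}\Big\}\lesssim n^{2/(p+\gamma)}.$$

*For some irreducible matrix this maximum is $\gtrsim n^{2/(p+\gamma)}$ for every scaling.*

**Proof.** (a) Normalize so that $\delta_\infty^*=1$, and let $r$ be a residual arising from $X$ with $\|r\|_p=\delta_p^*$. Apply Lemma 5 with $K=\max\{120,(4Cn^2)^{1/\gamma}\}$. The coefficient of $H$ in (4.6) is negative, so the minimality of $r$ forces $H=0$. Hence $\delta_\infty(X)\le K$.

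For the example, use Theorem 1 with $m=n^2$ and $K=\epsilon n^{2/\gamma}$. If $\epsilon>0$ is small enough in terms of $p$, then $\pi_p(A,K)>2$.

(b) Use Theorems 1 and 2 with $m=n^2$ and $K=n^{2/(p+\gamma)}$, for which $n^2/K^\gamma=K^p$. ∎

For $p=2$ we have $\gamma=9/4$, and the exponents in Theorem 3 are $8/9$ and $8/17$.

## 5. One scaling for all symmetric norms

A norm $N$ on $R^E$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Define $\delta_N(X)$ and $\delta_N^*$ as in Section 2, with $N$ in place of the $l_p$ norm. These measures include both of our criteria and, for example, the sum of any given number of the largest deviations.

By Theorem 3(a), least squares can lose a factor of order $n^{8/9}$ within this family. The best possible guarantee is smaller.

**Theorem 4.** *Every matrix of order at most $n$ with $\alpha>1$ has a scaling $X$ such that*

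$$\delta_N(X)\le C_0\,n^{6/7}\,\delta_N^*\quad\text{for every symmetric norm }N,$$

*where $C_0$ is an absolute constant. The order $n^{6/7}$ is best possible, even for irreducible matrices and the two norms $l_1$ and $l_\infty$.*

**Proof.** Take $p=1$, so that $\gamma=4/3$. The last assertion is Theorem 3(b).

Consider any coset of $S$ other than $S$ itself, normalized to have least $l_\infty$ norm $1$. Apply Lemma 5 with $K=120n^{6/7}$ to its elements of least $l_1$ and $l_\infty$ norm. Since $n^2/K^{4/3}\le n^{6/7}$, we obtain an element whose $l_1$ and $l_\infty$ norms are both within a factor $\Lambda=O(n^{6/7})$ of their minima on the coset. In $S$ itself the zero vector has this property.

The theorem in the Appendix now gives a residual $r$ with $N(r)\le12\Lambda\delta_N^*$ for every symmetric norm $N$. Let $X$ be the scaling that gives rise to $r$. ∎

## 6. Rectangular scaling

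Let $B\neq0$ be a non-negative $n_1\times n_2$ matrix with $n_1+n_2\le n$. As in [16], its scalings $D_1BD_2^{-1}$ correspond to the scalings of

$$A=\begin{pmatrix}0&B\\0&0\end{pmatrix}. \tag{6.1}$$

We write $\beta$ for the value of $\alpha$ at this matrix and assume $\beta>1$. Let $\Pi'_p(n,m,K)$ be defined like $\Pi_p(n,m,K)$, using only matrices of the form (6.1).

For these matrices $e=\Gamma^{\mathrm T}d$, where $d$ is the indicator of the first $n_1$ vertices. So the constant $c$ can always be taken to be zero. The circle is no longer needed in the upper bound, and one cycle suffices in the lower bound.

**Theorem 1′.** *Let $1\le p<\infty$, $K\ge1$ and $4\le n\le m\le n^2$. There is a matrix (6.1) of order at most $n$, with $\beta>1$ and at most $m$ non-zero elements, all but one of them equal to $1$, such that*

$$\pi_p(A,K)^p\gtrsim\min\{m/K^p,\ n^2/K^{p+1}\}.$$

**Proof.** If $n<60K$, the right-hand side is bounded, and we take $B=\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$. Otherwise let $L$ be the least odd integer with $L\ge12K$, so that $L\le14K$.

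Let $G_0$ be the cycle on $a,y_0,\dots,y_L,a'$, of even length $M=L+3$, with arcs directed alternately forward and backward. Let $x$ be its cycle vector, taken positive on the arc between $a'$ and $a$. Then $e^{\mathrm T}x=0$. Let $w^0$ be $M$ on that arc and $0$ elsewhere.

Give $y_0,\dots,y_L$ classes of size $b=\lfloor n/(4L+4)\rfloor\ge1$, joined by links of degree $\Delta=\min\{b,\lfloor m/n\rfloor\}$. Keep $a$ and $a'$ as singletons, with complete links. Every vertex is a source or a sink, so after renumbering the thickening has the form (6.1). Its order is at most $n/4+2\le n$, and it has at most $m/4+2b+1\le m$ non-zero elements.

Since $x^{\mathrm T}(x-w^0)=0$, the vector $x-w^0$ is in the range of $\Gamma_0^{\mathrm T}$. Lemma 2 therefore gives $\delta_\infty^*\le1$. It also gives $x^{\mathrm T}\bar r=M$ for every residual $r$, so $\delta_\infty^*=1$. Clearly $\delta_p^*\le M$.

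If $\|r\|_\infty\le2K$, the three arcs that meet $a$ or $a'$ contribute at most $M/2$ to $x^{\mathrm T}\bar r$. So the mean of $|r_q|$ over the $Lb\Delta$ arcs of the other links is at least $1/2$. By Lemma 1(b),

$$\pi_p(A,K)^p\ge\frac{Lb\Delta}{(2M)^p}\gtrsim\frac{\min\{m,n^2/K\}}{K^p}.\qquad ∎$$

For the upper bounds, repeat the proof of Lemma 5 with $c=0$, $\sigma=1$ and $k=K/4$. Then (4.7) and (4.8) give (4.6) with $p+1$ in place of $\gamma$. With this estimate and Theorem 1′, the proofs of Theorems 2–4 apply with $\gamma$ replaced by $p+1$; in the last of them we take $K=120n^{2/3}$. We obtain the following.

**Theorem 2′.** *For $1\le p<\infty$, $K\ge1$ and $4\le n\le m\le n^2$,*

$$\Pi'_p(n,m,K)^p\asymp\max\{1,\ \min\{m/K^p,\ n^2/K^{p+1}\}\}.$$

**Theorem 3′.** *For rectangular matrices with $n_1+n_2\le n$ and $\beta>1$, Theorem 3 holds without the word "irreducible", with $\beta$ in place of $\alpha$, and with the exponents $2/(p+1)$ in* (a) *and $2/(2p+1)$ in* (b).

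**Theorem 4′.** *Every rectangular matrix with $n_1+n_2\le n$ and $\beta>1$ has a scaling that is within a factor $O(n^{2/3})$ of optimal for all symmetric norms at once. This order is best possible, even for the two norms $l_1$ and $l_\infty$.*

A polynomial conflict remains when every row and column is sparse.

**Example.** Let $h\ge1$ be an integer, and let $L$ be the least odd integer with $L\ge4K(2h+1)$. Thicken an alternating cycle of length $M=L+2h+1$ with classes of sizes

$$1,2,\dots,2^{h-1},\ \underbrace{2^h,\dots,2^h}_{L+1},\ 2^{h-1},\dots,2,1 .$$

Join classes of unequal size as in a binary tree, and classes of equal size by perfect matchings. Let $w^0$ be $M$ on the arc between the two singletons and $0$ elsewhere. Then $B$ has at most three non-zero elements in each row and column, and $n=n_1+n_2\asymp L2^h$.

As above, $\delta_\infty^*=1$ and $\delta_p^*\le M\le2L$. If $\|r\|_\infty\le2K$, the $2h$ tree links and the arc between the singletons contribute at most $L/2$ to $x^{\mathrm T}\bar r=M$. Hence

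$$\pi_p(A,K)^p\ge\frac{L2^h}{(4L)^p}\gtrsim\frac{n}{(K\log n)^p}.$$

Take $p=2$ and $K=2^{h/3}$, so that $n\asymp hK^4$. Then every scaling of $B$ loses a factor $\gtrsim n^{1/4}/\log n$ in the Fulkerson–Wolfe criterion or in the Curtis–Reid criterion. By Lemma 1(c), a factor $O(n^{1/4})$ in both is always attainable for matrices this sparse.

## Appendix: From two norms to all symmetric norms

The argument below is a finite-dimensional form of the decomposition behind the strong fundamental lemma of interpolation theory (Brudnyi and Krugljak [3], Cwikel [5]). We use Ky Fan's dominance theorem [7]: if, for each $k$, the sum of the $k$ largest absolute values of the coordinates of $r$ is at most the corresponding sum for $y$, then $N(r)\le N(y)$ for every symmetric norm $N$.

**Theorem.** *Let $S$ be a subspace of $R^m$ and let $\Lambda\ge1$. Suppose that every coset of $S$ contains a vector whose $l_1$ and $l_\infty$ norms are both at most $\Lambda$ times their minima on that coset. Then every coset $w+S$ contains a vector $r$ such that $N(r)\le12\Lambda N(y)$ for all $y\in w+S$ and all symmetric norms $N$.*

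**Proof.** We may assume that $m\ge2$ and $w\notin S$. For real $t\in[1,m]$ define

$$N_t(y)=\min\{\|f\|_1+t\|g\|_\infty\mid y=f+g\},\qquad\varphi(t)=\min_{y\in w+S}N_t(y).$$

For integral $t$, the norm $N_t(y)$ is the sum of the $t$ largest of the $|y_q|$. By Ky Fan's theorem it suffices to find $r\in w+S$ with $N_t(r)\le12\Lambda\varphi(t)$ for all $t$. The function $\varphi$ is positive and non-decreasing, and $\varphi(t)/t$ is non-increasing. In particular $\varphi$ is continuous.

Let $t_0=1$. Given $t_i<m$, let $t_{i+1}$ be the least $t\in(t_i,m]$ such that

$$\varphi(t)\ge2\varphi(t_i)\quad\text{and}\quad\varphi(t)/t\le\varphi(t_i)/(2t_i),$$

or $m$ if there is no such $t$. The two inequalities imply $t\ge4t_i$, so the sequence ends at some $t_h=m$.

Put $a_i=\varphi(t_i)$ and $b_i=a_i/t_i$. For $i\le h-2$ we have $a_{i+1}\ge2a_i$ and $b_{i+1}\le b_i/2$. By continuity and the choice of $t_{i+1}$, for every $i<h$ either $a_{i+1}\le2a_i$ or $b_i\le2b_{i+1}$. Hence

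$$\min\{a_{i+1},tb_i\}\le2\varphi(t)\quad\text{for }t_i\le t\le t_{i+1}. \tag{A.1}$$

Choose $f^i+g^i\in w+S$ with $\|f^i\|_1\le a_i$ and $\|g^i\|_\infty\le b_i$. Since $N_1$ and $N_m$ are the $l_\infty$ and $l_1$ norms, we can take $f^0=0$ and $g^h=0$. For $i<h$, the vectors $f^{i+1}-f^i$ and $g^i-g^{i+1}$ lie in the same coset of $S$. By hypothesis this coset contains a vector $u^i$ with

$$\|u^i\|_1\le2\Lambda a_{i+1},\qquad\|u^i\|_\infty\le2\Lambda b_i .$$

Let $r=\sum_{i<h}u^i$. Then $r\in f^h+S=w+S$. For $t_j\le t\le t_{j+1}$,

$$N_t(r)\le2\Lambda\Big(\sum_{i<j}a_{i+1}+\min\{a_{j+1},tb_j\}+t\sum_{j<i<h}b_i\Big).$$

The first term in the parentheses is at most $2a_j\le2\varphi(t)$, and the third is at most $2tb_{j+1}\le2\varphi(t)$. With (A.1), this gives $N_t(r)\le12\Lambda\varphi(t)$. ∎
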